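# Bayesian Dynamic Pricing Under an Arbitrary Prior Distribution: The Sharp Cost of Constrained Myopia

Claude

*Autonomous unpublished manuscript*

A seller quotes prices to customers one at a time. She knows the purchase probability at an incumbent price, but not the price sensitivity. Harrison, Keskin, and Zeevi (2012) showed that under a two-point prior, a myopic Bayesian seller who is kept away from the incumbent price has bounded expected loss, provided that price is not optimal. They conjectured that under an arbitrary prior, the best achievable loss rate can be reached by letting the constraint vary with time. We settle this conjecture for regular one-parameter demand families. For every prior we give an explicit constraint sequence whose $T$-period loss is at most $C[1+\log(e+\min\{K,T\})\,\Delta^*(T)]$. Here $\Delta^*(T)$ is the least loss of any policy, $K$ measures the imbalance of the prior near the incumbent price, and $C$ does not depend on the prior. The logarithmic factor is best possible. The conjecture is therefore true whenever $K$ is finite, and in that case we identify the optimal rate. It is false in general: for one natural prior the optimal loss has order $T^{2/5}$, whereas the best constrained myopic policy loses $T^{2/5}(\log T)^{3/5}$.

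*Key words:* dynamic pricing; Bayesian learning; myopic policies; uninformative prices; regret

## 1. Introduction

A seller who always charges the price that looks best today may stop learning. A simple remedy is to forbid prices near the one that teaches her nothing. This paper determines how much that remedy can lose, compared with optimal experimentation, when the prior is unrestricted.

### 1.1. Overview of the Problem

We use the model of Harrison, Keskin, and Zeevi (2012), hereafter HKZ. Each customer accepts or rejects a quoted price. All candidate demand curves agree at an *incumbent price*, so offers made there carry no information. Performance is the expected revenue lost relative to a seller who knows the true curve.

HKZ allow two candidate curves. We allow any prior on a one-parameter family, including priors under which the optimal price may equal the incumbent price or lie arbitrarily close to it.

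### 1.2. Focus on Constrained Myopic Policies

The constrained myopic Bayesian policy (CMBP) maximizes current expected revenue outside a fixed interval around the incumbent price. Its flexibly constrained version (FMBP) varies the interval according to a deterministic schedule.

Theorems 3 and 4 of HKZ show that both have bounded loss under a binary prior, if the incumbent price is optimal for neither curve. In their §8, HKZ conjecture that under an arbitrary prior some FMBP attains the best achievable loss rate. They leave that rate unspecified.

### 1.3. Related Literature

Most later work uses worst-case or instance-dependent criteria. Broder and Rusmevichientong (2012) showed that an uninformative price can force worst-case loss of order $\sqrt T$, whereas well-separated families allow $\log T$. Ao et al. (2026) give a related $\sqrt T$ lower bound with an exactly known point on the demand curve. Den Boer and Zwart (2014) combined quasi-likelihood estimation with a shrinking forbidden interval. Cheung et al. (2017) studied finitely many curves with few price changes. Keskin and Zeevi (2018) and Slivkins et al. (2025) studied when unconstrained greedy rules fail to learn.

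The two closest papers concern linear demand. Keskin and Zeevi (2014) obtained the rate $\log T$ when the optimal price is separated from the incumbent by a known margin. Bu et al. (2022) dispensed with that knowledge by using an optimistic policy. With abundant data at the incumbent price, their rate at distance $\delta$ is $\min\{\sqrt T,\delta^{-2}\log T\}$, up to logarithmic factors. Averaging their bound suggests the exponents in our Proposition 3. Bounds of this kind do not decide the HKZ conjecture, whose benchmark is free to exploit every atom and gap of a given prior.

Several of our tools are borrowed. The smoothed entropy of §4, and its connection with mutual information and sequential prediction, come from Haussler and Opper (1997). Entropy bounds on Bayesian regret appear in Russo and Van Roy (2016). Our change-of-measure arguments follow the approach of Lai and Robbins (1985) and Broder and Rusmevichientong (2012).

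### 1.4. Overview of the Main Results

Section 2 gives the model, and §3 gives two examples. Section 4 extends the main theorem of HKZ to every prior whose support avoids the incumbent price. For such priors CMBP is optimal within a constant factor, and its loss is bounded exactly when the prior has finite entropy (Theorem 1).

Section 5 gives an explicit lower bound for every prior and policy (Theorem 2). Section 6 contains our main result, an FMBP that meets this bound within the factor $\log(e+\min\{K,T\})$ (Theorem 3). Section 7 refutes the unrestricted conjecture (Theorem 4) and shows that the factor is sharp (Theorem 5). Section 8 concludes, and all proofs are in the appendices.

## 2. Problem Formulation and Preliminaries

### 2.1. Basic Model Elements

Prices lie in $[l,u]\subset[0,\infty)$, and the incumbent price is $\hat p\in(l,u)$. We choose the unit of money so that $u-l\le 1/2$. A price $p$ is identified with its deviation $x=p-\hat p$, which lies in $\mathcal X=[l-\hat p,u-\hat p]$. Put $\kappa=\min\{\hat p-l,u-\hat p\}$.

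Demand curves are indexed by their optimal deviation $\theta$, which ranges over a compact set $\Theta_0\subset\mathcal X$. The purchase probability is $\rho_\theta(x)$, and the expected revenue $r_\theta(x)=(\hat p+x)\rho_\theta(x)$ is continuously differentiable in $x$. We assume that, for some $b\ge2$ and all $x\in\mathcal X$ and $\theta,\vartheta\in\Theta_0$:

- **(M1)** $1/b\le\rho_\theta(x)\le1-1/b$.
- **(M2)** $\rho_\theta(x)-\rho_\vartheta(x)$ equals $x(\theta-\vartheta)$ times a factor in $[1/b,b]$.
- **(M3)** $r_\theta'(x)$ equals $\theta-x$ times a factor in $[1/b,b]$.

The factors may depend on all the arguments. For two curves, (M2) and (M3) are nondegenerate forms of the single-crossing and unique-maximum properties used by HKZ. Both of their numerical examples satisfy (M1)–(M3).

The assumptions also cover linear, logit, and probit curves through the incumbent point, on any compact range of slopes where purchase probabilities lie in $(0,1)$, optimal prices are interior, and the optimal price has a negative derivative with respect to price sensitivity. The last condition is automatic for linear demand.

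The prior $\mu$ is any probability measure on $\Theta_0$. Its support is denoted by $\Theta$.

### 2.2. Pricing Policies and Performance Metrics

Let $X_t\in\{0,1\}$ indicate a sale in period $t$, and let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. A policy $\pi$ chooses an $\mathcal F_{t-1}$-measurable $x_t\in\mathcal X$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ when the curve is fixed, and $\mathbb E$ when $\theta$ is drawn from $\mu$. Define

$$\Delta^\pi(T)=\mathbb E\sum_{t=1}^T\big[r_\theta(\theta)-r_\theta(x_t)\big],\qquad \Delta^*(T)=\inf_\pi\Delta^\pi(T).$$

The benchmark $\Delta^*(T)$ may use both $\mu$ and $T$, and randomization cannot lower it. HKZ divide losses by the optimal one-period revenue, which affects only constants.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $b$ and $\kappa$ and may change between appearances. We write $f\asymp g$ if $f/g$ is bounded above and away from zero. The constants in $\asymp$ and $O(\cdot)$ may depend on the example under discussion.

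### 2.3. Constrained Myopic Policies and the Main Question

Let $\boldsymbol\epsilon=(\epsilon_1,\epsilon_2,\dots)$ be deterministic nonnegative numbers that leave the following choice sets nonempty. FMBP($\boldsymbol\epsilon$) selects

$$x_t\in\arg\max\big\{\mathbb E[r_\theta(x)\mid\mathcal F_{t-1}]:\ x\in\mathcal X,\ |x|\ge\epsilon_t\big\},$$

with ties broken in any way. We denote its loss by $\Delta^{\boldsymbol\epsilon}(T)$. CMBP($\epsilon$) is the case $\epsilon_t\equiv\epsilon$.

In this notation, the conjecture is that every prior admits a sequence $\boldsymbol\epsilon$ with $\Delta^{\boldsymbol\epsilon}(T)=O(\Delta^*(T))$.

## 3. Two Motivating Examples

Whenever we discuss examples, we assume that $\Theta_0\supset[-\theta_0,\theta_0]$ for some $\theta_0>0$. The reasoning in this section is informal. Its conclusions are proved in Proposition 3 and Theorem 4.

Call $J_t=\sum_{i\le t}x_i^2$ the *information* collected by time $t$. It determines $\theta$ to a precision of about $J_t^{-1/2}$.

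**A uniform prior.** Take $\epsilon_t\asymp t^{-1/4}$, so that $J_t$ is at least of order $\sqrt t$. Only curves with $|\theta|$ below about $t^{-1/4}$ remain confused with $\theta=0$. They have probability about $t^{-1/4}$ and lose about $t^{-1/2}$ per period. Summing over $t$ suggests a total loss of order $T^{1/4}$.

**A prior that trusts the incumbent.** Now put probability $1/2$ on $\theta=0$ and spread the rest uniformly. Collecting information $J$ costs about $J$ when $\theta=0$. The curves that remain undetected cost about $TJ^{-3/2}$. Balancing the two suggests $T^{2/5}$.

A myopic seller does worse in the second example. The prior odds against the barely detectable curves are polynomial in $T$. Her preferred price therefore stays inside the forbidden interval until the evidence $J\theta^2$ reaches order $\log T$. An optimal seller would follow up on much weaker evidence.

## 4. CMBP Under an Arbitrary Separated Prior

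For a probability measure $\nu$ and $J\ge0$, define the *smoothed entropy*

$$\Phi_\nu(J)=-\int\log\Big(\int e^{-J(\theta-\vartheta)^2}\nu(d\vartheta)\Big)\nu(d\theta).$$

Jensen's inequality gives $\Phi_\nu(aJ)\le a\Phi_\nu(J)$ for $a\ge1$. As $J\to\infty$, $\Phi_\nu(J)$ increases to the Shannon entropy $H(\nu)=-\int\log\nu(\{\theta\})\,\nu(d\theta)$. This limit is infinite unless $\nu$ is discrete.

**Theorem 1 (Optimality of CMBP).** *Suppose that $0<\epsilon\le\kappa$ and that $|\theta|\ge\epsilon$ for all $\theta\in\Theta$. Then, for every $T$,*

$$c\,\Phi_\mu(T)\le\Delta^*(T)\le\Delta^{\mathrm{CMBP}(\epsilon)}(T)\le C\epsilon^{-2}\,\Phi_\mu(T).$$

*In particular, CMBP($\epsilon$) has bounded loss if $H(\mu)<\infty$, and no policy has bounded loss if $H(\mu)=\infty$.*

A binary prior has $H(\mu)\le\log2$, which gives the conclusion of HKZ's Theorem 3.

## 5. A Lower Bound for Every Prior

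We now allow the support to reach the incumbent price. For $k\ge0$, put

$$h_k=2^{-k},\qquad F_k=\mu(|\theta|\le h_k).$$

Let $m_k$, $v_k$, and $s_k^2$ be the mean, variance, and second moment of $\theta$ given $|\theta|\le h_k$. If $F_k=0$, set $m_k=v_k=0$ and $s_k=h_k$. Define

$$\sigma_k=F_kv_k,\qquad n_k=(h_ks_k)^{-2}\in[1,\infty],\qquad k_T=\min\{k:n_k\ge T\}.$$

Thus $n_k$ periods at a deviation of size $s_k$ yield information $h_k^{-2}$. The sequence $s_k$ is nonincreasing and $s_k\le h_k$, so $n_{k+1}\ge4n_k$.

For real $y\ge0$, let

$$B_k(y)=h_k^{-2}\log^+\frac{\min\{y,n_{k+1}\}}{16\,n_k},\qquad B(y)=\max_kB_k(y),$$

where $\log^+=\max\{\log,0\}$, and $B_k\equiv0$ if $n_k=\infty$. For each $y$, only finitely many $B_k(y)$ are nonzero.

Finally, let $S_k=\{\theta\in\Theta:h_k/4\le|\theta|\le2h_k\}$ and $\mu_k=\mu(\cdot\mid S_k)$. Define $\Psi=\Psi_1+\Psi_2+\Psi_3$, where

$$\Psi_1(T)=\sum_{k=0}^{k_T}\sigma_k\min\{T,n_k\},\qquad \Psi_2(T)=\int\max_{k:\,|\theta|\le h_{k+1}}B_k(T)\,\mu(d\theta),$$

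$$\Psi_3(T)=\sum_{k\ge1:\ \mu(S_k)>0}\frac{\mu(S_k)}{h_k^2}\,\Phi_{\mu_k}(Th_k^2).$$

The first term is the cost of narrowing the search toward the incumbent price. The second is the cost of continuing to check that a price very near the incumbent is right. The third is the cost of refining $\theta$ once its order of magnitude is known.

**Theorem 2 (Unavoidable Loss).** *For every prior and every $T$, $\Delta^*(T)\ge c\,\Psi(T)$.*

## 6. Performance of FMBP

### 6.1. A Bound for General Constraint Sequences

Write

$$G(\epsilon)=\int(\epsilon-|\theta|)_+^2\,\mu(d\theta),\qquad Q_t=\sum_{i\le t}\epsilon_i^2,\qquad d_j=\operatorname{diam}\big(\Theta\cap[-h_{j+1},h_{j+1}]\big).$$

The empty set has diameter zero. Put $c_0=2^{-15}b^{-4}$.

**Proposition 1.** *Suppose that $\epsilon_t\le\kappa$ for all $t$. For any nonnegative integers $k(1),k(2),\dots$,*

$$\Delta^{\boldsymbol\epsilon}(T)\le C\Psi_3(T)+C\sum_{t=1}^T\Big[\sigma_{k(t)}+G(\epsilon_t)+\sum_{0\le j<k(t)}F_jd_j^2\,e^{-c_0h_j^2Q_{t-1}}\Big].$$

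### 6.2. A Constraint Sequence Adapted to the Prior

Define the *imbalance* of the prior by

$$K=\sup_{h>0}\frac{\operatorname{diam}(\Theta\cap[-h,h])^2}{\operatorname{Var}(\theta\mid|\theta|\le2h)}\in[0,\infty].$$

A ratio with zero numerator is read as zero. A binary prior with weights $q$ and $1-q$ has $K=1/(q(1-q))$.

For $\beta>0$, call a probability measure *$\beta$-regular* if it is supported on $[-\theta_0,\theta_0]$ and has there a density between two positive multiples of $|\theta|^{\beta-1}$.

**Proposition 2.** *$K$ is finite if $0$ is not an accumulation point of $\Theta$, and also if $\mu$ is $\beta$-regular.*

Put $A=12/(c_0\kappa^2)$ and divide time into stages by setting

$$\Lambda_k=\log(e+\min\{K,n_k\}),\qquad t_k=\lceil A\Lambda_kn_k\rceil,\qquad k(t)=\min\{k:t_k\ge t\}.\tag{1}$$

Our constraint sequence is

$$\epsilon_t^*=\kappa\max\big\{s_{k(t)},\sqrt{\delta_t}\big\},\qquad\text{where }\ \delta_t=A\Big[B\Big(\frac tA\Big)-B\Big(\frac{t-1}A\Big)\Big].\tag{2}$$

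In stage $k$, the constraint follows the root mean square of the optimal deviations within $h_k$ of the incumbent. The term $\delta_t$ keeps experimentation going when that quantity drops abruptly. The sequence does not depend on the horizon.

**Theorem 3 (Performance of FMBP Under an Arbitrary Prior).** *For every prior and every $T$,*

$$\Delta^{\boldsymbol\epsilon^*}(T)\le C\Big[1+\Psi(T)+\sum_{k=0}^{k_T}\sigma_k\min\{T,\Lambda_kn_k\}\Big].\tag{3}$$

*Consequently,*

$$\Delta^{\boldsymbol\epsilon^*}(T)\le C\big[1+\log(e+\min\{K,T\})\,\Delta^*(T)\big],\tag{4}$$

*and (4) also holds with $\Psi(T)$ in place of $\Delta^*(T)$.*

Unless $\mu$ is a point mass, $\Delta^*(T)\ge\Delta^*(1)>0$. Hence the conjecture holds whenever $K<\infty$, and the optimal rate is then $1+\Psi(T)$.

For example, suppose the prior is binary and one of its points is $\theta=0$. HKZ show in their Proposition 8 that the loss must be unbounded. Here $\Psi_1$ is bounded, $\Psi_2(T)\asymp\log T$ for large $T$, and $\Psi_3=0$. The optimal rate is therefore $\log T$, and FMBP attains it.

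### 6.3. Priors with a Density

For regular priors a simpler schedule suffices.

**Proposition 3.** *Let $\mu$ be $\beta$-regular, and let $\epsilon_t=\epsilon_1t^{-1/4}$ with $0<\epsilon_1\le\kappa$. For $T\ge2$,*

$$\Delta^{\boldsymbol\epsilon}(T)\asymp\Delta^*(T)\asymp\begin{cases}T^{(2-\beta)/4},&\beta<2,\\ (\log T)^2,&\beta=2,\\ \log T,&\beta>2.\end{cases}$$

*Remark.* HKZ analyze $\epsilon_t=\epsilon_1t^{-\alpha}$ with $\alpha<1/4$. Under a uniform prior, such a schedule loses at least $c\sum_{t\le T}G(\epsilon_t)\asymp T^{1-3\alpha}$. The optimal rate $T^{1/4}$ is reached at the endpoint that their theorem excludes.

## 7. Limits of Constrained Myopia

In this section the infimum over $\boldsymbol\epsilon$ includes all constraint sequences, even those tailored to both the prior and the horizon.

**Theorem 4 (Failure of the Conjecture).** *Let $\mu$ be the equal mixture of a point mass at $0$ and a $\beta$-regular measure $\nu$. As $T\to\infty$,*

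$$\Delta^*(T)\asymp T^{2/(4+\beta)},\qquad \inf_{\boldsymbol\epsilon}\Delta^{\boldsymbol\epsilon}(T)\asymp T^{2/(4+\beta)}(\log T)^{(2+\beta)/(4+\beta)}.$$

The second example of §3 is the case $\beta=1$. Since $\beta$ can be arbitrarily large, the factor $\log T$ in (4) cannot be replaced by any smaller power of $\log T$, even with a constant that depends on the prior.

The next result shows that the dependence of (4) on both $K$ and $T$ is sharp.

**Theorem 5 (Sharpness of the Factor).** *There are $w_0,c,C>0$, depending only on $b,\kappa,\theta_0$, with the following property. Let $0<w\le w_0$, and let $\mu$ put mass $1-w$ at $\sqrt w$ and mass $w$ at $\theta_0$. Then*

$$\Delta^*(T)\le C\ \text{ for all }T,\qquad \inf_{\boldsymbol\epsilon}\Delta^{\boldsymbol\epsilon}(T)\ge c\log(1/w)\ \text{ for all }T\ge w^{-2}.$$

Given large $\bar K$ and $T$, take $w=\max\{2/\bar K,T^{-1/2}\}$. The resulting prior has $K\le\bar K$ and $\Delta^*(T)\le C$, yet every FMBP loses at least $c\log\min\{\bar K,T\}$.

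## 8. Summary of Main Contributions

We have extended the HKZ guarantee from two demand curves to an arbitrary prior. Among priors with imbalance at most $\bar K$, the largest ratio of the best FMBP loss to $1+\Delta^*(T)$ has exact order $\log\min\{\bar K,T\}$. The HKZ conjecture thus holds for all priors of finite imbalance, and it holds within a factor $\log T$ for all priors. It fails for a seller who gives positive probability to the incumbent price being exactly optimal and otherwise has a smooth prior.

The results concern one unknown parameter under (M1)–(M3), and we have not optimized constants. When $K=\infty$, our general bounds determine $1+\Delta^*(T)$ only within a factor $\log T$.

## Appendix A. Preliminary Estimates

For a given policy and horizon, put

$$L(\theta)=\mathbb E_\theta\sum_{t\le T}(x_t-\theta)^2,\qquad \bar L=\int L\,d\mu.$$

Integrating (M3) gives

$$\frac{(x-\theta)^2}{2b}\le r_\theta(\theta)-r_\theta(x)\le\frac{b(x-\theta)^2}{2}.\tag{A1}$$

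It therefore suffices to prove all bounds for $\bar L$. For $N\le T$ we also have

$$\mathbb E_\theta J_N\le2N\theta^2+2L(\theta).\tag{A2}$$

For $p,q\in[1/b,1-1/b]$, the Bernoulli relative entropy satisfies $2(p-q)^2\le\mathrm{kl}(p,q)\le b^2(p-q)^2$. By (M2) and the chain rule, the laws of the history up to a bounded stopping time $\tau$ satisfy

$$\mathrm{KL}(\mathbb P_\theta^\tau\,\|\,\mathbb P_\vartheta^\tau)\le b^4(\theta-\vartheta)^2\,\mathbb E_\theta J_\tau.\tag{A3}$$

We often take $\tau(J)=\max\{t\in\{0,\dots,T\}:J_t\le J\}$. This is a stopping time because $J_{t+1}$ is $\mathcal F_t$-measurable.

We need two facts about moments. First, if a distribution has mean $m$, variance $v$, and second moment $s^2>0$, then

$$v+(x-m)^2\ge v\max\{1,x^2/s^2\}.\tag{A4}$$

Indeed, Cauchy–Schwarz gives $[v+(x-m)^2][m^2+v]\ge vx^2$. Second,

$$G(s_k)\le\int_{|\theta|\le h_k}(s_k-|\theta|)^2\,d\mu\le2\sigma_k.\tag{A5}$$

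This is trivial if $F_k=0$. Otherwise, let $a\in[|m_k|,s_k]$ be the mean of $|\theta|$ given $|\theta|\le h_k$. The integral equals $2F_ks_k(s_k-a)\le2F_k(s_k^2-m_k^2)$.

Let $\tilde\theta_t$ be the smallest minimizer, over $\vartheta\in\Theta$, of $\big|\sum_{i\le t}x_i(X_i-\rho_\vartheta(x_i))\big|$. Put $\gamma=1/(2b^2)$.

**Lemma A.1.** *For every policy, $\theta\in\Theta$, $J\ge0$, and $h>0$,*

$$\mathbb P_\theta\big(J_t\ge J\text{ and }|\tilde\theta_t-\theta|\ge h\text{ for some }t\big)\le2e^{-\gamma Jh^2}.$$

*If $h\le1$, then also*

$$\mathbb E_\theta\sum_tx_t^2\,\mathbf 1\{|\tilde\theta_{t-1}-\theta|\ge h\}\le Ch^{-2}.\tag{A6}$$

*Proof.* Let $M_t=\sum_{i\le t}x_i(X_i-\rho_\theta(x_i))$ and $a=h/(2b)$. By (M2) and the minimizing property, $J_t|\tilde\theta_t-\theta|\le2b|M_t|$. On the event in question, therefore, $|M_t|\ge aJ_t$ at some time with $J_t\ge J$.

By Hoeffding's lemma, both processes $\exp(\pm4aM_t-2a^2J_t)$ are supermartingales starting at 1. On this event one of them reaches $e^{2a^2J}$. The maximal inequality for nonnegative supermartingales gives the first claim.

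The sum in (A6) is at most $1+\sup\{J_t:|\tilde\theta_t-\theta|\ge h\}$, with $\sup\emptyset=0$. By the first claim, its mean is at most $1+2/(\gamma h^2)$. □

**Lemma A.2.** *Let $S\subset\Theta$ be compact with $\mu(S)>0$, and let $\nu=\mu(\cdot\mid S)$. Suppose that some periods are declared active, each on the basis of earlier outcomes, and that $|x_t|\le a$ in active periods. Then there are $\mathcal F_{t-1}$-measurable $y_t\in S$ such that*

$$\int\mathbb E_\theta\sum_{t\le T,\ t\text{ active}}x_t^2(y_t-\theta)^2\,\nu(d\theta)\le2b^6\,\Phi_\nu(Ta^2).$$

*Proof.* Let $\mathcal L_t(\vartheta)$ be the product of the likelihood factors of the active periods up to $t$. Put

$$\bar\rho_t=\frac{\int\rho_\vartheta(x_t)\mathcal L_{t-1}(\vartheta)\,\nu(d\vartheta)}{\int\mathcal L_{t-1}(\vartheta)\,\nu(d\vartheta)}.$$

We telescope, and then apply Jensen's inequality to the convex map $f\mapsto\log\int e^fd\nu$:

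$$\mathbb E_\theta\sum_{t\le T,\ t\text{ active}}\mathrm{kl}(\rho_\theta(x_t),\bar\rho_t)=-\mathbb E_\theta\log\int\frac{\mathcal L_T(\vartheta)}{\mathcal L_T(\theta)}\,\nu(d\vartheta)\le-\log\int e^{-b^4Ta^2(\theta-\vartheta)^2}\nu(d\vartheta).$$

Let $y_t$ minimize $|\rho_y(x_t)-\bar\rho_t|$ over $y\in S$. For $\theta\in S$, (M2) gives

$$x_t^2(y_t-\theta)^2\le4b^2(\rho_\theta(x_t)-\bar\rho_t)^2\le2b^2\,\mathrm{kl}(\rho_\theta(x_t),\bar\rho_t).$$

Integrate over $\theta$ and use $\Phi_\nu(b^4J)\le b^4\Phi_\nu(J)$. □

The next lemma lets us analyze FMBP through any convenient estimator.

**Lemma A.3.** *Under FMBP with $\epsilon_t\le\kappa$, every $\mathcal F_{t-1}$-measurable real $y$ satisfies*

$$\mathbb E(x_t-\theta)^2\le8b^2\,\mathbb E(y-\theta)^2+2b^2G(\epsilon_t).$$

*Proof.* Let $y'$ be a permitted deviation nearest to $y$. Some permitted deviation lies within $(\epsilon_t-|\theta|)_+$ of $\theta$. Hence $|y'-\theta|\le2|y-\theta|+(\epsilon_t-|\theta|)_+$.

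The posterior expected revenue at $x_t$ is at least that at $y'$. By (A1), $\mathbb E(x_t-\theta)^2\le b^2\,\mathbb E(y'-\theta)^2$, and the claim follows. □

## Appendix B. Proofs of Theorems 1 and 2

**Lemma B.1.** *For every policy and every probability measure $\nu$ on $\Theta\cap[-a,a]$,*

$$\Phi_\nu(Ta^2)\le(b^4+2)\,a^2\int L\,d\nu.$$

*Proof.* In this proof, draw $\theta$ from $\nu$. Let $V_t$ be its posterior variance, and write $L_\nu=\int L\,d\nu$. By (A4),

$$L_\nu\ge\sum_{t\le T}\mathbb E\big[V_{t-1}\max\{1,x_t^2/a^2\}\big].$$

Since $\mathbb EV_t$ is nonincreasing, $T\,\mathbb EV_T\le L_\nu$. The chain rule for mutual information and the upper bound on $\mathrm{kl}$ give

$$I(\theta;X_1,\dots,X_T)\le b^2\sum_{t\le T}\mathbb E\operatorname{Var}(\rho_\theta(x_t)\mid\mathcal F_{t-1})\le b^4\sum_{t\le T}\mathbb E[x_t^2V_{t-1}]\le b^4a^2L_\nu.$$

Let $\theta'$ be a fresh draw from the final posterior, and let $\nu_\theta$ be its law given $\theta$. The Gibbs variational inequality states that

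$$-\log\int e^{-J(\theta-\vartheta)^2}\nu(d\vartheta)\le\mathrm{KL}(\nu_\theta\|\nu)+J\int(\theta-\vartheta)^2\nu_\theta(d\vartheta).$$

The marginal law of $\theta'$ is $\nu$, so averaging yields $\Phi_\nu(J)\le I(\theta;\theta')+2J\,\mathbb EV_T$. Apply the data processing inequality and take $J=Ta^2$. □

**Proof of Theorem 1.** The lower bound is Lemma B.1 with $\nu=\mu$ and $a=1$. For the upper bound, apply Lemma A.2 with $S=\Theta$, $a=1$, and every period active. Since $|x_t|\ge\epsilon$, we obtain $\sum_{t\le T}\mathbb E(y_t-\theta)^2\le C\epsilon^{-2}\Phi_\mu(T)$. Lemma A.3 completes the proof, because $G(\epsilon)=0$. □

Put $\zeta=1/(16b^4)$.

**Lemma B.2.** *Suppose that $\Theta\cap[-h,h]$ is nonempty, and let $\omega$ range over the histories stopped at $\tau=\tau(\zeta h^{-2})$. Then*

$$\sum_\omega\ \inf_{\theta\in\Theta,\ |\theta|\le h}\mathbb P_\theta(\omega)\ge\frac12.$$

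*Proof.* Extend $\theta\mapsto\rho_\theta(x)$ to the convex hull of $\Theta\cap[-h,h]$ by linear interpolation across gaps. The extension satisfies (M1) and is Lipschitz with constant $b|x|$. There are finitely many $\omega$, and each $\mathbb P_\theta(\omega)$ is Lipschitz in $\theta$. For almost every $\theta$,

$$\partial_\theta\log\mathbb P_\theta(\omega)=\sum_{t\le\tau}\partial_\theta\rho_\theta(x_t)\,\frac{X_t-\rho_\theta(x_t)}{\rho_\theta(x_t)(1-\rho_\theta(x_t))}.$$

This is a stopped martingale under $\mathbb P_\theta$, with second moment at most $b^4\zeta h^{-2}$. By Cauchy–Schwarz, $\sum_\omega|\partial_\theta\mathbb P_\theta(\omega)|\le1/(4h)$.

The hull has length at most $2h$. The oscillations of the functions $\theta\mapsto\mathbb P_\theta(\omega)$ therefore sum to at most $1/2$, which proves the claim. □

**Proof of Theorem 2.** Fix a policy. We show that $\Psi_i(T)\le C\bar L$ for each $i$.

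*Step 1: $\Psi_3$.* Apply Lemma B.1 with $\nu=\mu_k$ and $a=2h_k$, multiply by $\mu(S_k)h_k^{-2}$, and sum over $k$. Each $\theta$ belongs to at most four sets $S_k$, so $\Psi_3(T)\le C\bar L$.

*Step 2: $\Psi_1$.* The intervals $I_k=(\zeta h_k^{-2}/4,\ \zeta h_k^{-2}]$ are disjoint. Let $\lambda_{k,t}$ be the fraction of $(J_{t-1},J_t]$ that lies in $I_k$, or zero if $x_t=0$. With $\tau_k=\tau(\zeta h_k^{-2})$, define

$$Y_k(\theta)=\sum_{t\le\min\{\tau_k+1,T\}}\big(\lambda_{k,t}+\min\{1,n_k/T\}\big)(x_t-\theta)^2.$$

The history stopped at $\tau_k$ determines the function $Y_k$. Moreover, $\sum_k\lambda_{k,t}\le1$, and $\sum_{k\le k_T}\min\{1,n_k/T\}\le7/3$ because $n_{k+1}\ge4n_k$. Hence

$$\sum_{k\le k_T}\mathbb E_\theta Y_k(\theta)\le4L(\theta).$$

Fix $k\le k_T$ with $\sigma_k>0$. If $\tau_k<T$, then $\sum_{t\le\tau_k+1}\lambda_{k,t}x_t^2=\frac34\zeta h_k^{-2}$. If $\tau_k=T$, then $Y_k$ has $T$ terms, each with weight at least $\min\{1,n_k/T\}$. In either case, (A4) gives

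$$\int_{|\theta|\le h_k}Y_k(\theta)\,\mu(d\theta)\ge\tfrac34\zeta\,\sigma_k\min\{T,n_k\}.$$

This holds for every stopped history. By Lemma B.2, $\int\mathbb E_\theta Y_k(\theta)\,d\mu$ is at least half of the right side. Summing over $k$ gives $\Psi_1(T)\le C\bar L$.

*Step 3: $\Psi_2$.* Put $R_k=\min\{T,n_{k+1}\}/n_k$. Only indices with $R_k>16$ and $F_{k+1}>0$ contribute. For these,

$$k<k_T,\qquad s_{k+1}\le2s_k/\sqrt{R_k}\le s_k/2,\qquad B_k(T)\le h_k^{-2}\log R_k.$$

Let $D_k=\{\theta\in\Theta:|\theta|\le2s_{k+1}\}$. Markov's inequality gives $\mu(D_k)\ge\frac34F_{k+1}$, which also holds when $s_{k+1}=0$. Let $R^*\ge256$ be a constant chosen below. We divide the indices into three classes and bound the contribution of each.

(i) *Indices with $R_k\le R^*$.* By (A5) and Jensen's inequality,

$$2\sigma_k\ge F_{k+1}(s_k-s_{k+1})^2\ge F_{k+1}s_k^2/4.$$

Thus $F_{k+1}B_k(T)\le8\sigma_kn_k\log R^*$. These indices contribute at most $C\Psi_1(T)$.

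(ii) *Indices with $R_k>R^*$ such that $L(\theta)\ge\zeta h_k^{-2}\log R_k$ for all $\theta\in D_k$.* Let $f(\theta)$ be the largest $B_k(T)$ over indices in this class with $|\theta|\le h_{k+1}$, or zero if there are none. Given $y>0$, take the smallest index $k$ in the class with $B_k(T)>y$. Then

$$\mu(f>y)=F_{k+1}\le\tfrac43\mu(D_k)\le\tfrac43\mu(L>\zeta y).$$

If there is no such index, then $\mu(f>y)=0$. Integrating over $y$ gives $\int f\,d\mu\le C\bar L$.

(iii) *The remaining indices.* Choose $\theta\in D_k$ with $L(\theta)<\zeta h_k^{-2}\log R_k$, and let $N=\lceil R_kn_k\rceil\le T$. Then $|\theta|\le h_k/4$. Also $N\theta^2\le32h_k^{-2}$, because either $\theta=0$ or $N\theta^2\le2n_{k+1}\cdot4s_{k+1}^2$.

Take any $\vartheta\in\Theta$ with $h_{k+1}<|\vartheta|\le h_k$, so that $h_k/4\le|\theta-\vartheta|\le2h_k$. By (A2) and (A3),

$$\mathrm{KL}(\mathbb P_\theta^N\|\mathbb P_\vartheta^N)\le256b^4+\tfrac12\log R_k.$$

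The Bretagnolle–Huber inequality states that $\sum_\omega\min\{P(\omega),P'(\omega)\}\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov 2009, Lemma 2.6). Since $(x-\theta)^2+(x-\vartheta)^2\ge h_k^2/32$ for every $x$, it follows that

$$L(\theta)+L(\vartheta)\ge cNh_k^2R_k^{-1/2}\ge c\sqrt{R_k}\,/s_k^2.$$

Choose $R^*$ so that $c\sqrt R\ge2\log R$ for all $R\ge R^*$. Because $L(\theta)\le s_k^{-2}\log R_k$, we obtain $L(\vartheta)\ge s_k^{-2}\log R_k$.

The set of such $\vartheta$ has mass $w_k=F_k-F_{k+1}$. From $F_ks_k^2\le F_{k+1}s_{k+1}^2+w_kh_k^2$ we get $w_k\ge\frac34F_ks_k^2h_k^{-2}$. Therefore

$$\int_{h_{k+1}<|\vartheta|\le h_k}L\,d\mu\ge\tfrac34F_{k+1}B_k(T).$$

The regions of integration are disjoint, so this class contributes at most $\frac43\bar L$. □

## Appendix C. Proofs of Propositions 1–3 and Theorem 3

**Proof of Proposition 1.** We construct an estimator to use in Lemma A.3. In period $t$, write $\tilde\theta=\tilde\theta_{t-1}$ and $k=k(t)$. Put $\eta=1/(32b)$.

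Call the period *active for $i\ge1$* if $h_{i+1}<|\tilde\theta|\le h_i$ and $|x_t-\tilde\theta|\le|\tilde\theta|/2$. In such a period $h_i/4\le|x_t|\le2h_i$. Also $\mu(S_i)>0$, because $\tilde\theta$ is a support point with $h_i/4<|\tilde\theta|<2h_i$. Applying Lemma A.2 for each $i$ gives estimators $y_t^i\in S_i$ with

$$\sum_i\int_{S_i}\mathbb E_\theta\sum_{t\le T,\ t\text{ active for }i}(y_t^i-\theta)^2\,\mu(d\theta)\le C\Psi_3(T).\tag{C1}$$

Define $y_t$ as follows.

- (a) If $|\tilde\theta|\le h_{k+1}$, set $y_t=m_k$.
- (b) If $|\tilde\theta|>h_{k+1}$ and $|x_t-\tilde\theta|>|\tilde\theta|/2$, set $y_t=\tilde\theta$.
- (c) Otherwise the period is active for exactly one $i$. Set $y_t=y_t^i$.

Let $W=\max\{|\theta|,|\tilde\theta|\}$, and let $E_t$ be the event that $W>h_{k+1}$ and $|\tilde\theta-\theta|>\eta W$.

*Suppose $E_t$ fails.* Then either $W\le h_{k+1}$, or both $W\le2|\tilde\theta|$ and $|\tilde\theta-\theta|\le2\eta|\tilde\theta|$. The latter alternative must hold in cases (b) and (c).

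- In case (a), $|\theta|\le h_k$. The contribution to $\mathbb E(y_t-\theta)^2$ is at most $\sigma_k$.
- In case (b), $|x_t-\theta|\ge|\tilde\theta|/4$. Hence $|y_t-\theta|\le8\eta|x_t-\theta|$.
- In case (c), $\theta\in S_i$. The total contribution is bounded by (C1).

*Suppose $E_t$ occurs.* Let $j$ satisfy $h_{j+2}<W\le h_{j+1}$, so that $0\le j<k$. In all three cases $|y_t|\le4W$. Since both $\theta$ and $\tilde\theta$ lie in $\Theta\cap[-h_{j+1},h_{j+1}]$,

$$|y_t-\theta|\le5W\le5|\tilde\theta-\theta|/\eta\le5d_j/\eta.$$

We also have $|\theta|\le h_j$, $|\tilde\theta-\theta|\ge\eta h_j/4$, and $J_{t-1}\ge Q_{t-1}$. Note that $\gamma\eta^2/16=c_0$. By Lemma A.1, the probability that $E_t$ occurs with this value of $j$ is at most $2F_je^{-c_0h_j^2Q_{t-1}}$.

Combining the cases gives

$$\sum_{t\le T}\mathbb E(y_t-\theta)^2\le64\eta^2\bar L+C\Psi_3(T)+C\sum_{t\le T}\Big[\sigma_{k(t)}+\sum_{j<k(t)}F_jd_j^2e^{-c_0h_j^2Q_{t-1}}\Big].$$

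Insert this in Lemma A.3. The coefficient of $\bar L$ on the right becomes $512b^2\eta^2=1/2$, so that term can be moved to the left. □

**Proof of Proposition 2.** The function $V(h)=\min_m\int_{|\theta|\le h}(\theta-m)^2d\mu$ is nondecreasing and is at most $\operatorname{Var}(\theta\mid|\theta|\le h)$. It is positive if $(-h,h)$ contains two support points. It therefore suffices to find $h_*>0$ such that $V(2h_*)>0$ and the ratio defining $K$ is bounded for $h<h_*$.

If $\Theta$ is a single point, then $K=0$. Otherwise, when $0$ is not an accumulation point, let $h_*$ be the infimum of those $h$ for which the numerator is positive. For a $\beta$-regular prior, take $h_*=\theta_0/2$. Below this value, both numerator and denominator have order $h^2$. □

**Proof of Theorem 3.** We apply Proposition 1 with $k(t)$ as in (1).

*Step 1: The cost of the constraint.* The function $B_k$ is nondecreasing and Lipschitz with constant $s_k^2/16\le h_{k+1}^2$. If $k$ attains the maximum defining $B(t/A)$, then

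$$\delta_t\le A\big[B_k(t/A)-B_k((t-1)/A)\big]\le h_{k+1}^2.\tag{C2}$$

In particular $\epsilon_t^*\le\kappa$, as Proposition 1 requires.

Fix $\theta$. Let $t$ be the last period up to $T$ with $\theta^2<\delta_t$, if there is one, and choose $k$ as in (C2). Then $|\theta|\le h_{k+1}$, and

$$\sum_{i\le T}\delta_i\mathbf 1\{\theta^2<\delta_i\}\le\sum_{i\le t}\delta_i=AB_k(t/A)\le AB_k(T).$$

Integrating over $\theta$ gives $\sum_{t\le T}G(\sqrt{\delta_t})\le A\Psi_2(T)$.

Only stages $k\le k_T$ occur by time $T$, and stage $k$ lasts at most $t_k\le2A\Lambda_kn_k$ periods. Since $G(\epsilon_t^*)\le G(s_{k(t)})+G(\sqrt{\delta_t})$, inequality (A5) yields

$$\sum_{t\le T}\big[\sigma_{k(t)}+G(\epsilon_t^*)\big]\le A\Psi_2(T)+6A\sum_{k\le k_T}\sigma_k\min\{T,\Lambda_kn_k\}.\tag{C3}$$

*Step 2: The information supplied.* We claim that, for $N\ge t_j$,

$$c_0h_j^2Q_N\ge2\Lambda_j+2\log\frac{N}{An_j}.\tag{C4}$$

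Put $y=N/A$ and $q=h_j^2Q_N/(\kappa^2A)$. Let $m\ge j$ be the largest index with $n_m\le y$. Definition (2) gives three lower bounds on $q$.

- The first $t_j$ periods have $\epsilon_t^*\ge\kappa s_j$, so $q\ge\Lambda_j$.
- Summing $\delta_t$ over $t\le N$ gives $q\ge h_j^2B(y)$.
- The first $\min\{N,t_m\}\ge An_m$ periods have $\epsilon_t^*\ge\kappa s_m$, so $q\ge4^{m-j}\ge m-j+1$.

The last two bounds imply

$$\log\frac y{n_j}=\sum_{i=j}^m\log\frac{\min\{y,n_{i+1}\}}{n_i}\le(m-j+1)\log16+B(y)\sum_{i\ge j}h_i^2\le5q.$$

Thus $6q\ge\Lambda_j+\log(y/n_j)$. Since $c_0h_j^2Q_N=12q$, this proves (C4).

*Step 3: Large estimation errors.* The condition $j<k(t)$ is equivalent to $t-1\ge t_j$. By (C4) and $\sum_{N\ge t_j}N^{-2}\le2/t_j$,

$$\sum_{t\le T}\sum_{j<k(t)}F_jd_j^2e^{-c_0h_j^2Q_{t-1}}\le2A\sum_{j<k_T}\frac{F_jd_j^2\,n_j}{(e+\min\{K,n_j\})^2}.$$

If $K\le n_j$, then $F_jd_j^2\le K\sigma_j$, and the summand is at most $\sigma_jn_j$. If $K>n_j$, then $F_jd_j^2\le1$, and the summand is at most $1/n_j\le4^{-j}$. The total is at most $C(1+\Psi_1(T))$. Together with (C3), this proves (3).

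Finally,

$$\min\{T,\Lambda_kn_k\}\le\log(e+\min\{K,T\})\min\{T,n_k\}$$

for every $k$. This gives (4) with $\Psi(T)$ in place of $\Delta^*(T)$, and Theorem 2 gives (4) itself. □

**Proof of Proposition 3.** For $2h_k\le\theta_0$, we have $\mu(S_k)\asymp h_k^\beta$, and $\mu_k$ has a density of order $1/h_k$ on $S_k$. Put $y=Jh_k^2$. Uniformly in $\theta\in S_k$, the inner integral in $\Phi_{\mu_k}(J)$ has order $(1+y)^{-1/2}$, and one minus that integral has order $\min\{1,y\}$. Hence $\Phi_{\mu_k}(J)\asymp\log(1+y)$. The finitely many other indices contribute $O(\log T)$, so

$$\Psi_3(T)\asymp\sum_{k\ge1}h_k^{\beta-2}\log(1+Th_k^4).$$

Splitting the sum at $h_k=T^{-1/4}$ gives the three stated orders. Theorem 2 supplies the lower bound.

For the upper bound, use Proposition 1 with $k(t)=\lfloor\frac14\log_2t\rfloor$. We have $F_jd_j^2=O(h_j^{2+\beta})$ and $Q_{t-1}\ge\epsilon_1^2\sqrt{t-1}$. Each of the three terms in brackets is therefore $O(t^{-(2+\beta)/4})$. In all three cases, their sum over $t\le T$ is at most of the stated order. □

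## Appendix D. Proofs of Theorems 4 and 5

Let $Z_t=\mathbb E[\,|\theta|\mid\mathcal F_t]$.

**Lemma D.1.** *Under every FMBP, $|x_t|\le\max\{\epsilon_t,b^2Z_{t-1}\}$.*

*Proof.* By (M3), the derivative of posterior expected revenue at $x>0$ is at most $bZ_{t-1}-x/b$. If $x_t$ exceeded the stated maximum, a slightly smaller deviation would be permitted and would earn more. The case $x_t<0$ is symmetric. □

**Lemma D.2.** *Let $a,\vartheta\in\Theta$, $J>0$, and $\lambda\ge4$. If $\mathbb P_a(J_T>J)\le e^{-\lambda}$ and $b^4(\vartheta-a)^2J\le\lambda/4$, then*

$$L(\vartheta)\ge T\vartheta^2/4-J.$$

*Proof.* The history stopped at $\tau(J)$ determines whether $J_T>J$. By (A3), data processing, and $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$,

$$\lambda\,\mathbb P_\vartheta(J_T>J)\le\lambda/4+\log2.$$

Thus $\mathbb P_\vartheta(J_T\le J)\ge1/2$. On that event, $\sum_{t\le T}(x_t-\vartheta)^2\ge T\vartheta^2/2-J$. □

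**Proof of Theorem 4.** In this proof constants may depend on $\nu$, and $T$ is large. The prior satisfies $s_k^2\asymp\sigma_k\asymp h_k^{2+\beta}$ and $n_k\asymp h_k^{-4-\beta}$. Hence $\Psi_1(T)\asymp T^{2/(4+\beta)}$, and Theorem 2 gives the lower bound on $\Delta^*(T)$.

*Step 1: A policy attaining this rate.* Put $h=T^{-1/(4+\beta)}$. Choose $x_t=\kappa$ until the information reaches $h^{-2}$, at a cost of $O(h^{-2})$. Afterward, choose $x_t=\tilde\theta_{t-1}$ if $|\tilde\theta_{t-1}|\ge h$, and $x_t=0$ otherwise.

Periods with $x_t=0$ contribute at most $T\theta^2$ to $L(\theta)$. If $|\theta|\ge2h$, Lemma A.1 also bounds their contribution by $2T\theta^2e^{-\gamma\theta^2/(4h^2)}$. The prior average is $O(Th^{2+\beta})=O(h^{-2})$.

In the remaining periods, $x_t=\tilde\theta_{t-1}$ and $|x_t|\ge h$. Put $g=\max\{|\theta|,h\}$ and distinguish two kinds of period.

- *Periods with $|x_t-\theta|\ge g/2$.* We have $|x_t-\theta|\le|x_t|+g\le2g|x_t|/h$. By (A6), these periods contribute $O(h^{-2})$.
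- *Periods with $|x_t-\theta|<g/2$.* Here $\theta\ne0$ and $|x_t|\ge g/2$. By (A6), errors in any one range $[h_j,2h_j)$ contribute $O(g^{-2})$. Errors below $T^{-1/2}$ contribute at most 1. The total is $O(g^{-2}\log T)$.

Finally,

$$\int g^{-2}d\nu\le h^{-2}\nu(|\theta|\le\sqrt h)+h^{-1}=O(h^{-2}/\log T).$$

Thus $\bar L=O(h^{-2})=O(T^{2/(4+\beta)})$.

*Step 2: The upper bound for FMBP.* Put

$$J=T^{2/(4+\beta)}(\log T)^{(2+\beta)/(4+\beta)}.$$

By Step 1 and Theorem 2, $\Psi(T)=O(T^{2/(4+\beta)})$. The last sum in (3) is at most

$$C\sum_k\min\{Th_k^{2+\beta},\ h_k^{-2}\log T\}=O(J).$$

Hence $\Delta^{\boldsymbol\epsilon^*}(T)=O(J)$.

*Step 3: The lower bound for FMBP.* Fix any $\boldsymbol\epsilon$. If $L(0)>J$, then $\bar L>J/2$ and we are done. Otherwise $Q_T\le\mathbb E_0J_T=L(0)\le J$.

Put $\bar h=J^{-1/2}\log T$ and $z=\sqrt{J/T}$. Let $\tau$ be the first time at which $J_t\ge J$, and let $E=\{\tau\le T,\ |\tilde\theta_\tau|<\bar h\}$. Under $\mathbb P_0$, the process

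$$U_t=\int|\vartheta|\,\frac{\mathbb P_\vartheta(X_1,\dots,X_t)}{\mathbb P_0(X_1,\dots,X_t)}\,\nu(d\vartheta)$$

is a nonnegative martingale, and Bayes' rule gives $Z_t\le U_t$. Splitting the integral at $|\vartheta|=2\bar h$ and using Lemma A.1, we get

$$\mathbb E_0[U_\tau;E]=\int|\vartheta|\,\mathbb P_\vartheta(E)\,\nu(d\vartheta)\le C\bar h^{1+\beta}+2e^{-\gamma(\log T)^2}.$$

The same lemma gives $\mathbb P_0(\{\tau\le T\}\setminus E)\le2e^{-\gamma(\log T)^2}$. Also,

$$\bar h^{1+\beta}/z\le T^{-\beta/(8+2\beta)}(\log T)^{1+\beta}.$$

Apply the maximal inequality to $U$ from time $\tau$ onward, on the event $E$. With $\xi=\beta/(16+4\beta)$, these estimates show that

$$\mathbb P_0\Big(\tau\le T,\ \max_{\tau\le t\le T}Z_t\ge z\Big)\le T^{-\xi}$$

for all large $T$, uniformly in $\boldsymbol\epsilon$. Outside this event, Lemma D.1 yields

$$J_T\le J+1+Q_T+b^4Tz^2\le J',\qquad\text{where }J'=(3+b^4)J.$$

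Now apply Lemma D.2 with $a=0$, $\lambda=\xi\log T$, and $J'$ in place of $J$. Let $h_*=\sqrt{\lambda/(4b^4J')}$. For $h_*/2\le|\vartheta|\le h_*$,

$$L(\vartheta)\ge Th_*^2/16-J'\ge Th_*^2/32,$$

where the last inequality holds because $T/J^2\to\infty$. These values of $\vartheta$ have prior mass of order $h_*^\beta$. Therefore

$$\bar L\ge cT\Big(\frac{\log T}{J}\Big)^{1+\beta/2}=cJ.\qquad\square$$

**Proof of Theorem 5.** Put $a=\sqrt w$, and take $w_0$ small enough that $a\le\theta_0/2$.

First consider the policy $x_t=\tilde\theta_{t-1}$, and apply (A6) with $h=\theta_0/2$. When $\theta=a$, each wrong price has $x_t^2=\theta_0^2$, so $L(a)\le C$. When $\theta=\theta_0$, each wrong price has $x_t^2=w$, so $L(\theta_0)\le C/w$. Hence $\bar L\le C$ at every horizon.

Now fix any FMBP and set

$$\lambda=\tfrac12\log(1/w),\qquad J=\frac{\lambda}{4b^4},\qquad T=\Big\lfloor\frac{J}{22b^4w}\Big\rfloor\le w^{-2}.$$

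We may assume that $\lambda\ge4$. Loss is nondecreasing in the horizon, so it suffices to prove $\bar L\ge cJ$ at this $T$. That is immediate if $L(a)>J/4$. Otherwise, (A2) gives $Q_T\le2Tw+J/2$.

Let $q_t$ be the posterior probability of $\theta_0$. Under $\mathbb P_a$, the odds $q_t/(1-q_t)$ form a nonnegative martingale with initial value at most $2w$. Hence

$$\mathbb P_a\Big(\sup_tq_t\ge2\sqrt w\Big)\le\sqrt w=e^{-\lambda}.$$

Outside this event, $Z_t\le3\sqrt w$ for all $t$. Lemma D.1 then gives

$$J_T\le Q_T+9b^4Tw\le J/2+11b^4Tw\le J.$$

Lemma D.2 with $\vartheta=\theta_0$ now yields $\bar L\ge w(T\theta_0^2/4-J)$. This is at least $cJ$ when $w_0$ is small enough. □
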